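# AN ELEMENTARY PROOF FOR BOOTSTRAP CONFIDENCE SETS BASED ON HALF-SPACES

Claude

*Autonomous unpublished manuscript*

Beran and Millar (1986) showed that the bootstrap confidence ball in the half-space metric has the correct asymptotic level along convergent sequences of distributions, and they found the limit of its local maximum risk. This paper proves their theorem by elementary means, in every dimension and for every limit distribution except a point mass, where the level assertion is false. The centerpoint theorem and one moment recursion replace Vapnik–Červonenkis theory, symmetrization and exponential inequalities. The same argument covers confidence sets based on random directions. Their companion minimax lower bound is shown to fail as printed, and is proved for balls with locally uniform level and asymptotically constant scaled radius.

*Key words and phrases.* Bootstrap, confidence set, half-space, centerpoint, bracketing.

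## 1. Introduction

The main theorem of Beran and Millar (1986), cited below as BM, is their Theorem 2. It gives the asymptotic level, critical value and risk of an affine invariant confidence set for a distribution on $R^q$. Our purpose is to prove it without any prior theory of empirical processes.

### 1.1. Half-spaces, confidence sets and risk

Write $\mathscr P$ for the Borel probabilities on $R^q$, $S_q$ for the unit sphere, and $\mathscr V$ for the class of half-spaces $A(s,t)=\{x:\langle s,x\rangle\le t\}$, with $s\in S_q$ and $t\in R$. Put
$$d(P,Q)=\sup_{A\in\mathscr V}|P(A)-Q(A)|,\qquad C(Z,R)=\{Q\in\mathscr P:d(Z,Q)\le R\}.$$
For a sample of size $n$ from $Q$, with empirical measure $\hat P_n$, let
$$W_n=n^{1/2}(\hat P_n-Q),\qquad T_n=n^{1/2}d(\hat P_n,Q).$$
Fix $\alpha\in(0,1)$. Let $t_n(\alpha,Q)$ be any measurable choice of a number $t$ with $Q^n[T_n>t]\le\alpha\le Q^n[T_n\ge t]$. The bootstrap confidence set is
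$$C_n=C(\hat P_n,n^{-1/2}\hat t_n),\qquad \hat t_n=t_n(\alpha,\hat P_n).$$
When $Q$ is the true distribution, a random ball $C$ has loss and risk
$$l_n(C;Q)=n^{1/2}\sup_{Q'\in C}d(Q',Q),\qquad \rho_n(C;Q)=E_{Q^n}\,l_n(C;Q).$$
Maximum risk is taken over $\mathscr F(n,c,P)=\{Q:|Q-P|_\delta\le ca_n\}$, where $n^{-1/2}\le a_n\downarrow0$ and
$$|Q-P|_\delta=\sup_{A,B\in\mathscr V}|Q(A\cap B)-P(A\cap B)|.$$

Fix a dense sequence $s_1,s_2,\dots$ in $S_q$, and let $\mathscr V_0=\{A(s_j,t):j\ge1,\ t\text{ rational}\}$. Every $A(s,t)$ is a pointwise limit of sets $A(s'_m,t_m)\in\mathscr V_0$: take $s'_m\to s$ and $t_m\to t$ with $t_m\ge t+|s'_m-s|^{1/2}$. Thus our suprema over $\mathscr V$ equal suprema over $\mathscr V_0$, and are measurable. We write $\|\cdot\|$ for the supremum norm on $\mathscr V_0$.

Given $P$, let $W$ be the centered Gaussian process on $\mathscr V_0$ with covariance $P(A\cap B)-P(A)P(B)$. The law of $\|W\|$ is the limit law of $T_n$ under $P^n$ (Proposition 3), so it does not depend on the choice of the $s_j$. Define $r$ by
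$$\Pr[\|W\|\le r]=1-\alpha.\tag{1.1}$$

### 1.2. Earlier proofs

BM rely on an equicontinuity lemma of Le Cam (1983), the inequalities of Vapnik and Červonenkis (1971) and Alexander (1984), and a theorem of Tsirel'son (1975) applied on an abstract Wiener space.

The shortest later route known to us combines two results. One is the uniform Donsker property of Vapnik–Červonenkis classes (Giné and Zinn, 1991; Sheehy and Wellner, 1992; van der Vaart and Wellner, 1996, Section 2.8). The other is the continuity and strict monotonicity of the cdf of a Gaussian supremum (Gaenssler, Molnár and Rost, 2007). Written out, this route needs Sauer's lemma, a packing bound, symmetrization, sub-Gaussian chaining in a random metric, a uniform law of large numbers for that metric, and log-concavity of Gaussian measures.

### 1.3. The present argument

None of those results is used here. A centerpoint shows that boundedly many brackets determine every half-space outside a set carrying $1/16$ of the mass. Passing to such a set divides fluctuations by $4$. In $L^p$, for one large $p$, the maximum over the brackets costs only a factor $2$. The resulting recursion gives a single inequality, which supplies the limit law, the consistency of the bootstrap and the convergence of the risk. It also makes $\|W\|$ a convex function of finitely many normal variables, with a small value at the origin, and this settles the regularity of its cdf. Beyond basic probability, the proof uses only Helly's theorem, the Cramér–Wold device, the portmanteau theorem and the finite-dimensional Lindeberg theorem.

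Several ingredients have antecedents. Bracketing in central limit theorems for sets goes back to Dudley (1978). Distribution-free brackets for half-spaces are due to Braverman, Kol, Moran and Saxena (2019), who obtain a far better bound than ours from $\varepsilon$-nets; see also Haghtalab, Roughgarden and Shetty (2020). Recursing on a piece of fixed mass that a hyperplane misses is the idea of Willard (1982) and Yao and Yao (1985). Our moment recursion is a relative of chaining, and more closely of the bisection method of Billingsley (1968) and Móricz (1976). The Gaussian argument is a simple instance of the stratification method (Davydov, Lifshits and Smorodina, 1998). What we add is the short centerpoint induction and the observation that, for sets, brackets at one fixed scale suffice for the whole theorem.

## 2. Asymptotics of the confidence sets

Theorems 1 and 2 below contain Theorems 2 and 3 of BM. Their proofs use four propositions, all proved in Section 3. In place of the hypothesis $|P_n-P|_\delta\to0$ of BM, we assume only its consequence
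$$P_n(A)\to P(A)\quad\text{for every }A\in\mathscr V.\tag{2.1}$$

### 2.1. Level and risk of $C_n$

**THEOREM 1.** *Let $P\in\mathscr P$ not be a point mass. Then (1.1) has a unique solution $r>0$. If (2.1) holds, then*
$$P_n^n[C_n\ni P_n]\to1-\alpha,\qquad \hat t_n\to r\ \text{ in }P_n^n\text{-probability}.\tag{2.2}$$
*Moreover, for every $c>0$,*
$$\lim_{n\to\infty}\ \sup_{Q\in\mathscr F(n,c,P)}\rho_n(C_n;Q)=E\|W\|+r.\tag{2.3}$$

The exclusion of point masses is implicit in BM. For such $P$ we have $W=0$, equation (1.1) has no solution, and $C_n$ covers $P$ with probability one.

**PROOF.** By Proposition 2, there are $p\ge4$ and $K$, depending only on $q$, such that
$$E_{Q^n}T_n^p\le K^p\quad\text{for all }n\text{ and }Q.\tag{2.4}$$
By Proposition 3, $T_n\Rightarrow\|W\|$ along every sequence satisfying (2.1). By Proposition 4, the cdf of $\|W\|$ is continuous and increases strictly from $0$ on $[0,\infty)$. Hence $r$ is well defined, and $t_n(\alpha,P_n)\to r$ along every such sequence.

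*Level.* Realize the samples from $P_1,P_2,\dots$ on one probability space. By (2.4), $\Pr[d(\hat P_n,P_n)>\varepsilon]=O(n^{-2})$, so $d(\hat P_n,P_n)\to0$ almost surely. Thus the sequence $\{\hat P_n\}$ itself satisfies (2.1) almost surely, and therefore $\hat t_n\to r$ almost surely. It follows that
$$\Pr[C_n\ni P_n]=\Pr[T_n\le\hat t_n]\to\Pr[\|W\|\le r]=1-\alpha.$$

*Risk.* Let $B$ range over the half-spaces and their complements. The largest value of $Q(B)$ on a ball $C=C(Z,R)$ is $\min\{Z(B)+R,1\}$. It is attained by moving mass $\min\{R,Z(B^c)\}$ from $B^c$ to a point of $B$. Hence
$$l_n(C;P_n)=n^{1/2}\sup_B\min\{Z(B)-P_n(B)+R,\ P_n(B^c)\}.$$
Let $F$ be a finite nonempty subset of $\mathscr V_1=\{A\in\mathscr V_0:0<P(A)<1\}$. This class is nonempty because some projection of $P$ is nondegenerate. Put $b_n=n^{1/2}\min_{A\in F}\min\{P_n(A),P_n(A^c)\}$, so that $b_n\to\infty$. Then
$$\min\Big\{n^{1/2}\max_{A\in F}|Z(A)-P_n(A)|+n^{1/2}R,\ b_n\Big\}\le l_n(C;P_n)\le n^{1/2}\{d(Z,P_n)+R\}.\tag{2.5}$$

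Take $C=C_n$. The right side is $T_n+\hat t_n$. Its mean tends to $E\|W\|+r$, because (2.4) makes $T_n$ uniformly integrable and, by Markov's inequality, gives $0\le\hat t_n\le K/\alpha$. The left side converges in law to $\max_F|W|+r$, by Proposition 3. Apply Fatou's lemma and let $F$ increase to $\mathscr V_1$, off which $W$ vanishes. We obtain
$$\rho_n(C_n;P_n)\to E\|W\|+r.$$
Every sequence $P_n\in\mathscr F(n,c,P)$ satisfies (2.1). Choosing $P_n$ with risk within $1/n$ of the supremum proves (2.3). □

### 2.2. Random directions

Now let $s_1,s_2,\dots$ be independent and uniform on $S_q$, and independent of the data. Let $d_n$ be defined like $d$, but using only the directions $s_1,\dots,s_{k_n}$. Define $\hat u_n$ and $\tilde C_n$ like $\hat t_n$ and $C_n$, with $d_n$ in place of $d$ and the directions held fixed.

**THEOREM 2.** *Suppose that $P$ is not a point mass, (2.1) holds, and $k_n\to\infty$. Under the joint law of the data and the directions, $\Pr[\tilde C_n\ni P_n]\to1-\alpha$ and $\hat u_n\to r$ in probability.*

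**PROOF.** Condition on the directions, which are almost surely dense. By Proposition 3, $n^{1/2}d_n(\hat P_n,P_n)\Rightarrow\|W\|$ along every sequence satisfying (2.1). The proof of (2.2) therefore applies unchanged. Bounded convergence removes the conditioning. □

### 2.3. The minimax interpretation

This subsection is not needed for Theorems 1 and 2. Theorem 1 of BM asserts that $E\|W\|+r$ is a lower bound for the local asymptotic maximum risk of all balls having asymptotic level at least $1-\alpha$ at each fixed distribution. As printed, that assertion admits a counterexample of Hodges type.

Fix $P$, not a point mass. Shrink the radius of $C_n$ to zero on the event
$$G_n=\{n^{-1/2}\hat t_n<d(\hat P_n,P)\le a_n^{1/2}\}.$$
Coverage at $P$ is unchanged. Under any other fixed distribution, $\Pr(G_n)\to0$. So the level requirement still holds.

Now let $P_n\in\mathscr F(n,c,P)$ and fix $A\in\mathscr V_1$. Then $d(\hat P_n,P)=O_p(a_n)$. Also $n^{1/2}d(\hat P_n,P)\ge\pm W_n(A)$, where the sign is that of $P_n(A)-P(A)$. Hence
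$$\liminf_n\Pr(G_n)\ge\beta=\Pr[W(A)>r]>0.$$
By (2.5), the limiting maximum risk is at most $E\|W\|+(1-\beta)r$ for every $c$, which is below the asserted bound.

The bound does hold in the following class, to which $C_n$ belongs by Theorem 1.

**THEOREM 3.** *Let $P$ not be a point mass, and let $C'_n=C(Z_n,R_n)$ be random balls with $Z_n\in\mathscr P$. Suppose that $n^{1/2}R_n$ converges in $P^n$-probability to a finite constant $r'$, and that for every $c$*
$$\liminf_n\inf_{Q\in\mathscr F(n,c,P)}Q^n[C'_n\ni Q]\ge1-\alpha.$$
*Then*
$$\lim_{c\to\infty}\liminf_n\sup_{Q\in\mathscr F(n,c,P)}\rho_n(C'_n;Q)\ge E\|W\|+r.$$

**PROOF.** For finite nonempty $F\subset\mathscr V_1$ and $\theta\in R^F$, define, for large $n$,
$$dP_{n,\theta}=\Big\{1+n^{-1/2}\sum_{A\in F}\theta_A(1_A-P(A))\Big\}dP,\qquad Y_{n,\theta}=n^{1/2}\max_{A\in F}|Z_n(A)-P_{n,\theta}(A)|.$$
These measures lie in $\mathscr F(n,c,P)$ when $c\ge\sum|\theta_A|$. Their $n$-fold products are contiguous to $P^n$, so $n^{1/2}R_n\to r'$ under them as well. The Hájek–Le Cam theorem (van der Vaart, 1998, Theorem 25.21) states that, for bounded, nondecreasing, left-continuous $g\ge0$,
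$$\sup_{I\subset R^F\text{ finite}}\ \liminf_n\ \max_{\theta\in I}E_{P_{n,\theta}^n}\,g(Y_{n,\theta})\ge Eg\big(\max_F|W|\big).$$
Coverage implies $Y_{n,\theta}\le n^{1/2}R_n$. So $g=1_{(r'+\varepsilon,\infty)}$ gives $\Pr[\max_F|W|>r'+\varepsilon]\le\alpha$ for all $F$ and $\varepsilon>0$, whence $r'\ge r$.

Next fix $b>0$. By (2.5), the loss is at least $\min\{Y_{n,\theta},b\}+\min\{n^{1/2}R_n,r\}$ for large $n$. Take $g(y)=\min\{y,b\}$, and then let $b$ and $F$ increase. □

## 3. Empirical process results

This section proves the four propositions. It uses nothing from Section 2 except the definition (2.1).

### 3.1. Brackets from a centerpoint

Call a set *polyhedral* if it belongs to the algebra generated by the half-spaces. A *bracket* is a pair $(L,D)$ of disjoint polyhedral sets. It *contains* $A$ if $L\subset A\subset L\cup D$, and $D$ is its *gap*. In this subsection $\emptyset$ and $R^q$ also count as half-spaces, so $s=0$ is allowed.

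Every probability $\mu$ on $R^q$ has a *centerpoint*, a point such that each closed half-space containing it has mass at least $1/(q+1)$ (Rado, 1946). Indeed, any $q+1$ compact convex sets of mass greater than $q/(q+1)$ intersect, so by Helly's theorem all such sets have a common point. A closed half-space of mass less than $1/(q+1)$ is disjoint from one of these sets, and so misses that point.

**PROPOSITION 1.** *For each $q\ge0$ and $\varepsilon>0$ there is a number $N(q,\varepsilon)$ with the following property. For every finite Borel measure $\mu$ on $R^q$, the half-spaces are covered by at most $N(q,\varepsilon)$ brackets whose gaps satisfy $\mu(D)\le\varepsilon\mu(R^q)$. One may use $N(q,\varepsilon)^k$ brackets for $\varepsilon^k$.*

**PROOF.** Suppose the assertion holds for some $\varepsilon$. Given a bracket $(L,D)$, apply the assertion to $\mu(\cdot\cap D)$ to get brackets $(L',D')$. Replace $(L,D)$ by the brackets $(L\cup(L'\cap D),\,D\cap D')$, whose gaps have mass at most $\varepsilon\mu(D)$. Iteration proves the last sentence. It also shows that, in each dimension, it suffices to treat one $\varepsilon<1$.

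We use induction on $q$, the case $q=0$ being trivial. Normalize $\mu$ to be a probability with a centerpoint at the origin, and put $\eta=1/(2q+2)$.

Write $x=(y,z)\in R^{q-1}\times R$, and split $R^q$ into three parts according to the sign $\sigma$ of $z$. Map each part to $R^{q-1}$, by $f(x)=y/|z|$ if $z\ne0$ and by $f(x)=y$ if $z=0$. On each part, polyhedral sets have polyhedral preimages, and for $s=(s',s'')$,
$$\langle s,x\rangle\le0\iff\langle s',f(x)\rangle\le-\sigma s''.$$
Apply the induction hypothesis to the three image measures, pull the brackets back, and take unions of one bracket from each part. This covers the half-spaces $\{\langle s,x\rangle\le0\}$ by at most $N(q-1,\eta)^3$ brackets with gaps of mass at most $\eta$. Each of these half-spaces has mass at least $2\eta$. So each includes one of at most $N(q-1,\eta)^3$ polyhedral sets $L$ with $\mu(L)\ge\eta$.

Now let $A=\{\langle s,x\rangle\le t\}$. If $t\ge0$, then $A$ includes $\{\langle s,x\rangle\le0\}$. If $t<0$, then $A$ is disjoint from $\{\langle -s,x\rangle\le0\}$. Thus $A$ is contained in one of the brackets $(L,L^c)$ or $(\emptyset,L^c)$. This proves the assertion for $\varepsilon=1-\eta$. □

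### 3.2. A moment recursion

Fix an even integer $p\ge4$ with $N(q,1/16)\le2^p$, and put $K=16p$. Write $\|\cdot\|_p$ for the $L^p$ norm. Bounding a maximum of $p$th powers by their sum gives
$$\Big\|\max_{j\le2^{pk}}|Y_j|\Big\|_p\le2^k\max_j\|Y_j\|_p.\tag{3.1}$$
For a sample of size $n$ from $Q$ and Borel sets $B,D$, let
$$S(B)=n\{\hat P_n(B)-Q(B)\},\qquad M(D)=\sup_{A\in\mathscr V}|S(A\cap D)|.$$

**PROPOSITION 2.** *For all $n$, $Q$ and $D$,*
$$\|M(D)\|_p\le K\max\{1,nQ(D)\}^{1/2}.$$
*In particular, $\|T_n\|_p\le K$.*

**PROOF.** First, if $\lambda\ge\max\{1,nQ(B)\}$, then
$$\|S(B)\|_p\le p\lambda^{1/2}.\tag{3.2}$$
To see this, expand $ES(B)^p$ and group the terms according to which of the $p$ sample indices coincide. There are at most $p^p$ such partitions. A partition with a singleton block contributes zero. Any other has $b\le p/2$ blocks and contributes at most $(nQ(B))^b\le\lambda^{p/2}$, because each centered moment of $1_B$ of order at least two is bounded in absolute value by $Q(B)$.

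We show by induction on $m\ge0$ that
$$nQ(D)\le16^m\quad\text{implies}\quad\|M(D)\|_p\le4p\,4^m.\tag{3.3}$$
For $m=0$, we have $M(D)\le\max\{n\hat P_n(D),nQ(D)\}\le|S(D)|+1$, and (3.2) applies.

For $m\ge1$, Proposition 1 applied to $Q(\cdot\cap D)$ gives at most $2^p$ brackets $(L_j,D_j)$ with $nQ(D\cap D_j)\le16^{m-1}$. If the $j$th bracket contains $A$, then $A\cap D$ is the disjoint union of $L_j\cap D$ and $A\cap D\cap D_j$. Hence
$$M(D)\le\max_j\{|S(L_j\cap D)|+M(D\cap D_j)\}.$$
By (3.1), (3.2) and the induction hypothesis,
$$\|M(D)\|_p\le2\,(p\,4^m+4p\,4^{m-1})=4p\,4^m.$$
This proves (3.3). The least admissible $m$ gives the proposition. □

### 3.3. Convergence of the supremum

Recall that $\mathscr V_0$ is built from an arbitrary dense sequence of directions. Let $d_n$ use the first $k_n$ of them, where $k_n\to\infty$.

**PROPOSITION 3.** *Under (2.1), and with sampling from $P_n$, the finite-dimensional distributions of $W_n$ converge to those of $W$. Both $T_n$ and $n^{1/2}d_n(\hat P_n,P_n)$ converge in law to $\|W\|$, and $E\|W\|<\infty$. Moreover, for each $k\ge1$ there is a map $\pi_k:\mathscr V_0\to\mathscr V_0$ with finite range such that*
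$$E\|W-W\circ\pi_k\|\le2K\,2^{-k}.\tag{3.4}$$

**PROOF.** We first extend (2.1) to polyhedral sets. By the Cramér–Wold device, $P_n\Rightarrow P$, so $\limsup P_n(G)\le P(G)$ for closed $G$. Suppose that $G,H$ are closed, $P_n(G)\to P(G)$ and $P_n(H)\to P(H)$. Then
$$P_n(G\cap H)+P_n(G\cup H)\to P(G\cap H)+P(G\cup H),$$
and the upper bounds for the two summands force each to converge to its counterpart. So (2.1) extends to finite intersections of half-spaces, and by linearity to all polyhedral sets. In particular the covariances of $W_n$ converge, and Lindeberg's theorem gives the first assertion.

Cover the half-spaces by at most $2^{pk}$ brackets $(L_j,D_j)$ with $P(D_j)\le16^{-k}$. Assign each $A\in\mathscr V_0$ to one bracket containing it. Choose a representative among the sets assigned to each bracket, and let $\pi_kA$ be the representative for $A$. Since $A$ and $\pi_kA$ agree outside a gap,
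$$\|W_n-W_n\circ\pi_k\|\le2n^{-1/2}\max_jM(D_j).$$
As $P_n(D_j)\to P(D_j)$, Proposition 2 and (3.1) give
$$\limsup_nE\|W_n-W_n\circ\pi_k\|\le2\cdot2^k\cdot K\,4^{-k}=2K\,2^{-k}.\tag{3.5}$$
Fatou's lemma on finite subsets of $\mathscr V_0$, followed by monotone convergence, yields (3.4). Hence $E\|W\|<\infty$.

For fixed $k$, the finite maximum $\|W_n\circ\pi_k\|$ converges in law to $\|W\circ\pi_k\|$. For large $n$,
$$\|W_n\circ\pi_k\|\le n^{1/2}d_n(\hat P_n,P_n)\le T_n\le\|W_n\circ\pi_k\|+\|W_n-W_n\circ\pi_k\|.$$
Letting $k\to\infty$ in (3.4) and (3.5) proves both convergences. □

### 3.4. The limit distribution

**PROPOSITION 4.** *If $P$ is not a point mass, then $\|W\|$ has no atoms, and $\Pr[a<\|W\|<b]>0$ whenever $0<a<b$.*

**PROOF.** Choose $A_0\in\mathscr V_0$ with $0<P(A_0)<1$. Since $W(A_0)$ is a nondegenerate normal variable, $\|W\|$ has no atom at zero.

Fix $k$. Let $\xi=(\xi_1,\dots,\xi_m)$ be an orthonormal basis for the span of $W(A_0)$ and the variables $W(\pi_kA)$. Gaussian regression gives
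$$W(A)=\langle h(A),\xi\rangle+U(A),$$
where $|h(A)|\le1$, $h(A_0)\ne0$, and the process $U$ is independent of $\xi$. With $\Delta=W-W\circ\pi_k$, we have $U=\Delta-E[\Delta\mid\xi]$. So (3.4) gives $E\|U\|\le4K\,2^{-k}$.

Given $U$, we have $\|W\|=\varphi(\xi)$, where
$$\varphi(v)=\sup_{A\in\mathscr V_0}|\langle h(A),v\rangle+U(A)|.$$
This function on $R^m$ is convex, continuous and unbounded, and $\varphi(0)=\|U\|$.

Suppose that $\|U\|<a$. By convexity, each ray from the origin meets $\{\varphi=a\}$ at most once, so this set is Lebesgue null. By continuity, $\{a<\varphi<b\}$ is open and nonempty. Since $\xi$ is standard normal, it follows that
$$\Pr[\|W\|=a]\le\Pr[\|U\|\ge a]\le4K\,2^{-k}/a,$$
and that $\Pr[a<\|W\|<b]>0$ as soon as $4K\,2^{-k}<a$. Let $k\to\infty$. □
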